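# The Price of the Hinge: Pass Complexity of the Support Matrix Machine in High Dimensions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Convolution smoothing was brought to the support matrix machine (SMM) on the premise that the hinge loss makes the classifier slow to compute. We prove this premise and determine the size of the effect. Consider $n$ Gaussian $p\times q$ inputs whose class means have bounded rank, and let $\delta\asymp\{(p+q)/n\}^{1/2}$ be the statistical error. A restarted proximal ADMM computes the unsmoothed SMM to precision $\epsilon$ in $O\{\delta^{-1}\log(1/\epsilon)\}$ passes over the data, from a cold start and with no other dependence on the dimensions. Conversely, every randomized algorithm based on matrix–vector products needs order $\delta^{-1}$ passes to reach a precision that is a fixed power of $\delta$. The convoluted SMM needs only $O\{\log(1/\epsilon)\}$ passes. These statements hold with high probability when $p+q\lesssim n\lesssim(p+q)^2/\log n$. They rest on an explicit formula for the joint law of the solution and its multipliers. The formula shows that the number of observations on the margin falls short of the number of free parameters by a fraction of order $\delta$.

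*Key words and phrases:* Average-case complexity, convolution smoothing, Kac–Rice formula, nuclear norm, query lower bound, support vectors.

## 1. Introduction

The support matrix machine (SMM) of Luo et al. (2015) classifies matrix observations, such as images and electroencephalograms, by minimizing the hinge loss plus a nuclear norm penalty. Error bounds for such estimates are well developed (Alquier et al., 2019; Xu et al., 2024). Their computation is less well understood, because both terms of the objective are nonsmooth. Following Fernandes et al. (2021) and Wang et al. (2022), Chen and Chen (2024) convolved the hinge loss with a kernel. They proposed a proximal alternating direction method of multipliers (ADMM) with a stated cost of $O\{npq\log(1/\epsilon)\}$, that is, $O\{\log(1/\epsilon)\}$ passes over the data.

Two questions remain. The first is how many passes the unsmoothed SMM takes on typical data. A linear convergence theorem does not answer this, since the contraction factor may deteriorate with $n$, $p$ and $q$. The second is whether any slowness belongs to particular algorithms or to the estimate itself. Only in the latter case is there a computational reason to change the loss.

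We answer both questions in a Gaussian model from the simulations of Chen and Chen (2024). Let $D=r(p+q-r)$ be the number of parameters of a rank-$r$ matrix, and let $\delta=(D/n)^{1/2}$. There are three contributions. First, we derive the law of the solution and show that $D-\Theta(\delta D)$ observations lie exactly on the margin. Second, we prove that a restarted proximal ADMM with long steps halves its error bound every $O(1/\delta)$ passes. Third, we prove that every algorithm needs $\Omega(1/\delta)$ passes. Up to a factor $\log(1/\delta)$, the cost of the SMM is thus the reciprocal of its statistical error. A more standard argument shows that smoothing removes this cost.

Earlier complexity results for nonsmooth classifiers mostly concern worst-case data. Nesterov (2005) obtained $O(1/\epsilon)$ iterations by smoothing. For the hard-margin vector machine, the worst-case number of matrix–vector products is now known to be $\epsilon^{-2/3}$ up to logarithms (Karmarkar et al., 2026; Kornowski and Shamir, 2024; Wu and Fang, 2026). For semidefinite programs, Kang et al. (2026) and Ding et al. (2026) prove local linear convergence of splitting methods, at rates that depend on the instance. The closest average-case result is that of Xiong (2025) for random linear programs, where the iteration bounds grow polynomially with the dimension. For smooth losses, Agarwal et al. (2012) obtain dimension-free rates up to statistical precision.

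Lower bounds against all matrix–vector algorithms are known for eigenvectors and linear systems (Simchowitz et al., 2018; Braverman et al., 2020; Dereziński et al., 2026). We borrow from this literature the observation that the unexplored block of a Gaussian matrix remains Gaussian. Our problem is nonlinear and its active set depends on the data, so we combine that observation with a volume argument. The use of curvature integrals to describe the solution of a random convex program has a precedent in Amelunxen and Bürgisser (2015).

Section 2 defines the estimates and the cost model. Section 3 describes the solution, Section 4 gives the complexity bounds, and Section 5 concludes. All proofs are in the Supplementary Material, which follows the references.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For vectors, $|\cdot|$ and $|\cdot|_1$ are the $\ell_2$ and $\ell_1$ norms, and $\|e\|_n=n^{-1/2}|e|$. The map $\mathrm{clip}$ projects each coordinate onto $[0,1]$, and $\mathrm{SVT}_s$ soft-thresholds singular values at $s$.

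## 2. The Support Matrix Machine with and without Smoothing

### 2.1 Penalized support matrix machine

Let $(Y_i,X_i)\in\{-1,1\}\times\mathbb R^{p\times q}$, $i=1,\ldots,n$, be the data. Put $Z_i=Y_iX_i$, and define $\mathcal ZA=(\langle Z_i,A\rangle)_{i\le n}$ and $\mathcal Z^\top\alpha=\sum_i\alpha_iZ_i$. Our classes will be symmetric about the origin, so we fit no intercept. With $\mathcal L_0(u)=(1-u)_+$, the SMM estimate $\widehat A$ minimizes the case $h=0$ of

$$\Phi_h(A)=\frac1n\sum_{i=1}^n\mathcal L_h(\langle Z_i,A\rangle)+\lambda\|A\|_*.\tag{2.1}$$

Write $\widehat v=\mathbf 1-\mathcal Z\widehat A$. Optimality means that there are multipliers $\widehat\alpha\in[0,1]^n$ such that

$$\widehat S:=n^{-1}\mathcal Z^\top\widehat\alpha\in\lambda\,\partial\|\widehat A\|_*,\qquad \widehat\alpha_i=1\text{ if }\widehat v_i>0,\qquad\widehat\alpha_i=0\text{ if }\widehat v_i<0.\tag{2.2}$$

We call $I=\{i:\widehat v_i=0\}$ the margin set and write $k$ for its size.

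### 2.2 Convolution smoothing and the cost model

For $h>0$, let $\mathcal L_h=\mathcal L_0*K_h$, where $K_h(u)=K(u/h)/h$ and $K$ is the Gaussian or Epanechnikov kernel. A minimizer $\widehat A_h$ of (2.1) is the low-rank convoluted SMM of Chen and Chen (2024).

A *pass* consists of one product $\mathcal ZA$ and one product $\mathcal Z^\top\alpha$, and costs $O(npq)$ operations. An *algorithm* accesses the data only through passes. It may be randomized, may choose each query as any measurable function of earlier answers, and has unlimited memory and side computation. The model includes proximal and accelerated gradient methods, the proximal ADMM, and Newton methods with iterative inner solvers.

## 3. Statistical Theory

Fix $\kappa\ge1$, and recall that $D=r(p+q-r)$ and $\delta=(D/n)^{1/2}$.

**(A1)** The observations are independent. Given $Y_i$, the entries of $X_i-Y_iM$ are independent standard normal. The matrix $M$ has rank $r\in[1,\kappa]$, and its nonzero singular values lie in $[1/\kappa,\kappa]$.

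**(A2)** $\lambda=c_0\delta$, $\;n\ge C_0D$ and $D^2\ge C_0n\log n$. Here $c_0$ is sufficiently large in terms of $\kappa$, and $C_0$ is sufficiently large in terms of $\kappa$ and $c_0$.

Assumption (A1) covers the simulation design of Chen and Chen (2024) with opposite class means, and $\lambda$ has the order that they recommend. Assumption (A2) allows $\delta$ to range from a small constant down to about $n^{-1/4}$. Below, $c$ and $C$ are positive constants that depend only on $\kappa$ and $c_0$. Let $A_h^*$ minimize the population risk $R_h(A)=E\mathcal L_h(\langle Z_1,A\rangle)$, and put $A^*=A_0^*$.

**Theorem 1.** *Suppose (A1) and (A2) hold. With probability at least $1-\exp(-cD^2/n)$, the pair $(\widehat A,\widehat\alpha)$ is unique and has the following properties.*

*(i) $\widehat A$ has rank $r$, and $\|\widehat A-A^*\|_F\le C\delta$.*

*(ii) $c\delta D\le D-k\le C\delta D$.*

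*(iii) For every $\eta\ge\delta^4$, at most $C\eta n$ indices satisfy $0<|\widehat v_i|\le\eta$.*

*(iv) The multipliers $\widehat\alpha_i$, $i\in I$, lie in $(0,1)$. Every subinterval of length $s\ge\delta$ contains between $csD$ and $CsD$ of them.*

The rate in (i) is standard, and the main assertion is (ii). At a nondegenerate vertex of a linear program, the number of active constraints equals the number of free parameters. The active system is then square, and its condition number typically grows with the dimension. The curvature of the nuclear norm releases a fraction of order $\delta$ of these constraints. A $k\times D$ Gaussian matrix with this aspect ratio has condition number of order $1/\delta$, whatever the value of $D$. The next section shows that this quantity governs the whole computation.

## 4. Optimization Theory

### 4.1 Restarted proximal ADMM

We write the proximal ADMM in the primal–dual form of Chambolle and Pock (2011), and restart it from averages as in Applegate et al. (2023).

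**Algorithm 1.** Given constants $\tau$ and $L$, set $\ell=\lceil L/\delta\rceil$ and $(A_0,\alpha_0)=(0,0)$. Repeat the following epoch.

1. For $t=0,\ldots,\ell-1$, compute
$$\alpha_{t+1}=\mathrm{clip}\{\alpha_t+\delta^{-2}(\mathbf 1-\mathcal ZA_t)\},\qquad A_{t+1}=\mathrm{SVT}_{\tau\lambda}\{A_t+\tau n^{-1}\mathcal Z^\top(2\alpha_{t+1}-\alpha_t)\}.$$
2. Replace $(A_0,\alpha_0)$ by the average of $(A_t,\alpha_t)$ over $t=0,\ldots,\ell-1$.

**Theorem 2.** *Suppose (A1) and (A2) hold. There are $\tau$ and $L$, depending only on $\kappa$ and $c_0$, such that the following holds with probability at least $1-\exp(-cD^2/n)$. For every $j$, the matrix $A_0$ obtained after $j$ epochs satisfies $\|A_0-\widehat A\|_F\le C2^{-j}$. Hence precision $\epsilon\le1/2$ is reached within $C\delta^{-1}\log(1/\epsilon)$ passes.*

There is no burn-in period. The usual convergence theory requires the product of the two step sizes to be at most $n/\|\mathcal Z\|^2\lesssim1$. Here the product is $\tau n/D$. Theorem 1(iii) is what makes such long steps stable.

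### 4.2 A lower bound for all algorithms

**Theorem 3.** *Suppose (A1) and (A2) hold. Let $\widetilde A$ be the output of any algorithm that makes at most $c/\delta$ passes. The algorithm may know $M$. Then*
$$\mathrm{pr}\big(\|\widetilde A-\widehat A\|_F<\delta^{15}\big)\le C/n.$$

For any fixed $b>15$, the number of passes needed for precision $\delta^b$ therefore lies between constant multiples of

$$\Big(\frac n{p+q}\Big)^{1/2}\qquad\text{and}\qquad\Big(\frac n{p+q}\Big)^{1/2}\log\frac n{p+q}.$$

The lower bound also applies to algorithms that smooth the loss internally and let the bandwidth tend to zero.

### 4.3 The convoluted machine

**Theorem 4.** *Suppose (A1) and (A2) hold, and $C\delta^2\log(1/\delta)\le h\le1$. With probability at least $1-\exp(-cD)$, proximal gradient descent with a constant step size and a one-pass initialization satisfies $\|A_t-\widehat A_h\|_F\le C(1-c)^t$ for all $t$.*

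The bandwidth $h\asymp n^{-1/5}$ of Chen and Chen (2024) qualifies when $n\gtrsim(D\log n)^{5/4}$. At precision $\delta^b$, the convoluted SMM takes $O\{\log(1/\delta)\}$ passes, whereas every algorithm for the SMM takes $\Omega(1/\delta)$.

## 5. Conclusion

The hinge loss and its convolution give the same statistical rate, but their pass complexities differ by a factor of about $\{n/(p+q)\}^{1/2}$. No choice of algorithm in the matrix–vector model removes this gap. The lower bound concerns the computation of the estimate itself, and not of some other classifier with the same statistical accuracy. It also does not bound the running time of methods that work on small subsets of the observations.

Our proofs use Gaussian noise with identity covariance and bounded rank, and they omit the intercept and the ridge term. The exponent 15 is not optimized. It remains open to close the logarithmic gap and to treat bandwidths below $\delta^2\log(1/\delta)$.

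---

# Supplementary Material

Constants may change from line to line. Those written $c_1,C_1$ depend only on $\kappa$, while $c,C$ may also depend on $c_0$. None depends on $C_0$, which is chosen last. Thus $\delta$ is as small as needed. Since $\delta^2D\ge C_0\log n$, fixed powers of $n$ are absorbed by $\exp(-c\delta^2D)$. Note also that $\max(p,q)\le D$.

For a rank-$r$ matrix $A=U\Sigma V^\top$, let $T$ be the $D$-dimensional tangent space of the rank-$r$ manifold at $A$. Write
$$\Delta_\perp=(\mathrm{Id}-UU^\top)\Delta(\mathrm{Id}-VV^\top)=\Delta-P_T\Delta,\qquad F=\{UQV^\top:Q=Q^\top\}\subset T.$$

The Gaussian width of a set $\mathcal K$ is $\mathrm{wd}(\mathcal K)=E\sup_{x\in\mathcal K}\langle g,x\rangle$. We use three standard results, in which $G$ is a standard Gaussian matrix.

* *Chevet's inequality with concentration* (Vershynin, 2018, Section 8.7). If $\mathcal K_1,\mathcal K_2$ have radii $\varrho_1,\varrho_2$, then $\sup_{x\in\mathcal K_1,y\in\mathcal K_2}\langle Gx,y\rangle\le\varrho_2\mathrm{wd}(\mathcal K_1)+\varrho_1\mathrm{wd}(\mathcal K_2)+s\varrho_1\varrho_2$, except with probability $\exp(-s^2/2)$.
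* *Gordon's inequality* (Gordon, 1988). If $G$ has $d$ rows and $\mathcal K$ consists of unit vectors, then $\inf_{x\in\mathcal K}|Gx|\ge(d-1)^{1/2}-\mathrm{wd}(\mathcal K)-s$, except with probability $\exp(-s^2/2)$.
* *The Kac–Rice formula* (Azaïs and Wschebor, 2009, Chapter 6). Let $\Psi(x)$ be a smooth system with as many equations as unknowns. Suppose it is affine in a Gaussian vector and has a density $p_x$ at each $x$. Then almost surely $\det\Psi'\ne0$ at every zero. For any nonnegative Borel function $\phi$ of $x$ and the data,
$$E\sum_{x:\Psi(x)=0}\phi=\int E\{\phi\,|\det\Psi'(x)|\mid\Psi(x)=0\}\,p_x(0)\,dx.$$

## A. Preliminary Estimates

Fix $h\in[0,1]$. We have $R_h(A)=E\mathcal L_h(\langle M,A\rangle+\|A\|_Fg)$ with $g$ standard normal. Hence $\nabla R_h(A)$ is a linear combination of $M$ and $A$, in which $M$ has a coefficient in $[-1,0]$. The risk decreases in $\langle M,A\rangle$ for fixed $\|A\|_F$. Along the ray through $M$ it is strictly convex and coercive, with negative initial slope. So $A_h^*=\gamma_h(\|M\|_F)M$, and $c_1\le\gamma_h\le C_1$ by compactness.

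The Hessian of $R_h$ is an average, over $b=1+h\xi$ with $\xi\sim K$, of
$$f_A(b)\,E(Z_1\otimes Z_1\mid\langle Z_1,A\rangle=b),$$
where $f_A$ is the density of $\langle Z_1,A\rangle$. The conditional covariance is the projection onto $A^\perp$, and the conditional mean has component $b/\|A\|_F$ along $A$. The Hessian therefore has eigenvalues in $[c_1,C_1]$ on a ball of radius $c_1$ around $A_h^*$. Since $\nabla R_h$ is Lipschitz in $M$, so is $A_h^*$.

For a rank-$r$ matrix $A$, the identity $A_h^*=A_h^*(A_h^*)^+A_h^*$ gives
$$\|M_\perp\|\le C_1\|A-A_h^*\|^2.\tag{A.1}$$

**Lemma 1.** *With probability at least $1-\exp(-cD)$, the following hold.*

*(a) $\|\mathcal Z\Delta\|_n\le C_1\|\Delta\|_*$ for all $\Delta$.*

*(b) $\Phi_h(A_h^*+\Delta)-\Phi_h(A_h^*)\ge c\min(\|\Delta\|_F^2,\|\Delta\|_F)-C\delta^2$ for all $\Delta$.*

*(c) If $A$ has rank $r$, $\|A-A_h^*\|_F\le\delta^{2/3}$ and $-\alpha_i\in\partial\mathcal L_h(\langle Z_i,A\rangle)$ for all $i$, then $\|n^{-1}\mathcal Z^\top\alpha+\nabla R_h(A)\|\le C_1\delta$.*

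*(d) $\Phi_h$ has a minimizer of rank $r$ within $C\delta$ of $A_h^*$, with multipliers satisfying $\|(n^{-1}\mathcal Z^\top\alpha)_\perp\|\le C_1\delta$.*

*Proof.* (a) Apply Chevet's inequality to rank-one matrices, and use the triangle inequality.

(b) Consider the supremum of the centered empirical excess loss over $\|\Delta\|_*\le\varrho$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), its exponential moments are at most those of $4\varrho\|n^{-1}\sum\varepsilon_iZ_i\|$, where the $\varepsilon_i$ are random signs. So it is at most $C_1\varrho\delta$, except with probability $\exp(-D)$. Take a union bound over dyadic $\varrho\in[\delta,n]$. For $\|\Delta\|_F\le c_1$, the empirical excess loss is then at least $c_1\|\Delta\|_F^2-C_1\delta(\|\Delta\|_*+\delta)$.

The penalty changes by at least $\lambda(\|\Delta\|_*-C_1\|\Delta\|_F)$. For $c_0\ge C_1$ this proves (b) on the ball, and convexity extends it outside.

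(c) Let $\psi(u)$ be the average of $-\mathcal L_h'$ over $[u-\delta^2,u+\delta^2]$. This function is nonincreasing, $[0,1]$-valued and $\delta^{-2}$-Lipschitz. For a rank-one matrix $\Delta$ of unit norm, put $\xi_i=\langle Z_i,\Delta\rangle$, $u_i=\langle Z_i,A\rangle$ and $u_i^*=\langle Z_i,A_h^*\rangle$. Then
$$\alpha_i\xi_i\le\psi(u_i^*)\xi_i+f_i,\qquad f_i=\{\psi(u_i-\delta^2\,\mathrm{sign}\,\xi_i)-\psi(u_i^*)\}\xi_i.$$
By Hölder's inequality, the mean of the right side exceeds $-\langle\nabla R_h(A),\Delta\rangle$ by $O(\delta^{3/2})$.

The first term is sub-Gaussian and linear in $\Delta$. A net of constant mesh bounds its uniform deviation by $C_1\delta$.

Since $\psi$ is a mixture of indicators of half-lines, $E|\psi(u_i\pm\delta^2)-\psi(u_i^*)|\le C_1\delta^{2/3}$. Thus $Ef_i^2\le C_1\delta^{1/3}$, and $f_i$ satisfies Bernstein's moment condition with this variance. On a $\delta^4$-net of pairs $(A,\Delta)$, which has log-cardinality $C_1D\log(1/\delta)$, its deviation is $O\{\delta^{7/6}\log(1/\delta)\}$. By (a), leaving the net costs $O(\delta^2)$.

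(d) Minimize $\Phi_h$ over matrices of rank at most $r$. By (b), the minimizer is within $C\delta$ of $A_h^*$, so its rank is $r$. First-order optimality on the manifold gives multipliers with $P_T\mathcal Z^\top\alpha=n\lambda UV^\top$. By (c) and (A.1), $\|(n^{-1}\mathcal Z^\top\alpha)_\perp\|\le C_1\delta<\lambda$. The point is therefore a global minimizer. ∎

## B. The Law of the Solution

In Sections B–F, $h=0$. Encode a rank-$r$ solution $(A,\alpha)$ of (2.2) by the triple $\omega=(\Theta,W,w)$, where
$$\beta=1/\|A\|_F,\qquad\Theta=\beta A,\qquad W=s_2^{-1/2}(\mathcal Z^\top\alpha-s_1M)_\perp,\qquad w=\alpha+\beta(\mathbf 1-\mathcal ZA),$$
with $s_1=\sum\alpha_i$ and $s_2=\sum\alpha_i^2$. The triple determines $\alpha=\mathrm{clip}(w)$, $\rho=w-\alpha$ and $I=\{i:0\le w_i\le1\}$. It also determines
$$\beta=\frac{n\lambda\|\Theta\|_*+\alpha^\top\rho}{s_1},\qquad\langle Z_i,\Theta\rangle=\beta-\rho_i,\qquad S:=\frac{\mathcal Z^\top\alpha}n=\lambda UV^\top+\frac{s_1M_\perp+s_2^{1/2}W}n.\tag{B.1}$$

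For $j=1,2$, let $\mathcal G_j$ be the set of triples such that at least $c_1n/j$ coordinates of $w$ lie in each of $(-1,0)$ and $(1,\infty)$, and
$$\|\Theta-M/\|M\|_F\|_F\le C\delta,\qquad c_1/j\le\beta\le jC_1,\qquad|\rho|_1\le jC_1n,\qquad\|S_\perp\|\le jC_1\delta.$$
For suitable constants, the solution in Lemma 1(d) belongs to $\mathcal G_1$ with probability at least $1-\exp(-cD)$. Indeed, $\mathcal ZA^*$ has independent Gaussian coordinates and $\|\mathcal Z(A-A^*)\|_n\le C\delta$. We take $c_0$ large enough that $\|S_\perp\|\le\lambda/2$ on $\mathcal G_2$.

Let $H$ be the Hessian of $\lambda\|\cdot\|_*-\langle S,\cdot\rangle$ on the rank-$r$ manifold at $A$. Write $\Delta\in T$ as $U\Delta_0V^\top+\Delta_1V^\top+U\Delta_2^\top$, with $U^\top\Delta_1=0$ and $V^\top\Delta_2=0$. The manifold has second-order normal component $\Delta_1\Sigma^{-1}\Delta_2^\top$, and expansion of the nuclear norm gives
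$$\langle\Delta,H\Delta\rangle=\lambda\sum_{a<b}\frac{(\Delta_{0,ab}-\Delta_{0,ba})^2}{\Sigma_{aa}+\Sigma_{bb}}+\lambda\|\Delta_1\Sigma^{-1/2}\|_F^2+\lambda\|\Delta_2\Sigma^{-1/2}\|_F^2-2\langle S_\perp,\Delta_1\Sigma^{-1}\Delta_2^\top\rangle.\tag{B.2}$$
On $\mathcal G_2$, the kernel of $H$ is $F$, and its other eigenvalues lie in $[c\delta,C\delta]$. Let $\chi_j(H)$ be the $j$th elementary symmetric polynomial of the eigenvalues, with $\chi_j=0$ for $j<0$. Define $B:T\to\mathbb R^I$ by $B\Delta=(\mathcal Z\Delta)_I$, and put
$$J=\det\begin{pmatrix}nH&-B^\top\\B&0\end{pmatrix}.$$

Let $P_\omega$ be the Gaussian law of the data conditioned on the linear relations in (B.1), with $\omega$ treated as fixed. Let $\Pi$ be the projection onto $\Theta^\perp$. Under $P_\omega$,
$$Z_i=(\beta-\rho_i)\Theta+\Pi M+\alpha_i\Omega+G_i,\qquad\Omega=s_2^{-1}\Big\{\Pi(nS-s_1M)-\sum_l\alpha_lG_l\Big\},\tag{B.3}$$
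where the $G_i$ are independent standard Gaussian elements of $\Theta^\perp$.

**Lemma 2.** *Almost surely, a solution whose triple lies in $\mathcal G_2$ is the unique solution of (2.2), and has $\alpha_I\in(0,1)^I$. On $\mathcal G_2$, the triple has density*
$$f(\omega)=\mathrm{const}\cdot\vartheta\,k!\,n^{-k}\chi_{D-k}(H)\,g(\omega)\tag{B.4}$$
*with respect to volume in $\Theta$, standard Gaussian measure in $W$ and Lebesgue measure in $w$. Here $\vartheta=\vartheta(\omega)\in[1/2,2]$ and*
$$g=\frac{\beta^{k+1-D}}{s_1s_2^{(D-1)/2}}\exp\Big\{-\frac{\|P_T\Pi(n\lambda UV^\top-s_1M)\|_F^2}{2s_2}-\frac12\sum_i(\beta-\rho_i-\langle M,\Theta\rangle)^2\Big\}.$$
*Moreover, $E_\omega J=\vartheta\beta^2k!\,n^{D-k}\chi_{D-k}(H)$, and every event $\mathcal E$ satisfies*
$$\mathrm{pr}(\mathcal E\mid\omega)\le2D\,P_\omega(\mathcal E)^{1/2}.\tag{B.5}$$

*Proof.* Fix $I$ and values $\alpha_i\in\{0,1\}$ for $i\notin I$, not all zero. For $A$ of rank $r$ and $\alpha_I\in\mathbb R^I$, consider
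$$\Psi_1=n\lambda UV^\top-P_T\mathcal Z^\top\alpha,\qquad\Psi_2=(\mathcal ZA)_I-\mathbf 1.\tag{B.6}$$
This Gaussian system is nondegenerate, because $\sum_{i\notin I}\alpha_iZ_i$ is independent of the observations in $I$. Its Jacobian at a zero is $J$. By the Kac–Rice formula, almost surely every zero has $J\neq0$ and has no coordinate of $\alpha_I$ in $\{0,1\}$.

*Uniqueness.* Suppose such a zero solves (2.2) with $\|S_\perp\|<\lambda$. By complementary slackness, any other minimizer differs from $A$ by an element of $F\cap\ker B$. Any other multiplier vector differs from $\alpha$ by an element of $\ker B^\top$. Both spaces are trivial because $J\ne0$.

*Density.* Apply the Kac–Rice formula to the zeros that satisfy (2.2). The variables $\langle Z_i,\Theta\rangle$ are independent $N(\langle M,\Theta\rangle,1)$. They give the second term in the exponent of $g$, and the scaling of $\Psi_2$ gives a factor $\beta^k$. Independently, $\Pi\Psi_1$ is Gaussian on $T\cap\Theta^\perp$ with variance $s_2$. It gives the first term in the exponent and the power of $s_2$. The matrix $W$ is independent and standard Gaussian.

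The volume element is $dA=\beta^{-D-1}d\beta\,d\Theta$. The remaining equation, $n\lambda\|\Theta\|_*=\sum\alpha_i(\beta-\rho_i)$, eliminates $\beta$ with a factor $1/s_1$. The different choices of $I$ and $\alpha_{I^c}$ correspond to disjoint regions of $w$. Hence the density is $\mathrm{const}\cdot g\beta^{-2}E_\omega J$, and the law of the data given $\omega$ is $J\,dP_\omega/E_\omega J$.

*Moments of $J$.* Choose an orthonormal eigenbasis of $H$ that contains $\Theta$, whose eigenvalue is zero. Note that $B\Theta=\beta\mathbf 1$. For $1\le k\le D$, the Cauchy–Binet formula gives
$$J=k\beta^2n^{D-k}\sum_{|\mathcal S|=k-1}\det(\widetilde B_{\mathcal S})^2\prod_{l\notin\mathcal S}h_l,$$
and $J=0$ for other $k$. Here $h_l$ ranges over the other $D-1$ eigenvalues, and $\widetilde B$ consists of the corresponding columns of $B$, projected onto $\mathbf 1^\perp$.

The case $k=1$ is immediate, so let $k\ge2$. Let $\widetilde\alpha$ be the projection of $\alpha_I$ onto $\mathbf 1^\perp$, and take the first basis vector of $\mathbf 1^\perp$ along it. By (B.3), the entries of $\widetilde B$ are independent, and they are standard normal outside the first row. The first row has variances $1-|\widetilde\alpha|^2/s_2=1-O(\delta^2)$ and a mean of norm $O(\delta k^{1/2})$.

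By Gram–Schmidt, $\det(\widetilde B_{\mathcal S})^2$ is the squared norm of its first row times independent chi-squared variables with $1,\ldots,k-2$ degrees of freedom. Its mean is $(k-1)!\{1+O(\delta^2)\}$, which gives $E_\omega J$. The ratio of its second moment to its squared mean is at most $3\prod_{l\le k-2}(1+2/l)\le4D^2$. By Minkowski's inequality the same ratio bound holds for $J$. The Cauchy–Schwarz inequality now gives (B.5). ∎

## C. Proof of Theorem 1

Uniqueness and (i) follow from Lemmas 1 and 2. For the other parts we move coordinates of $w$, keeping $\Theta$ and $W$ fixed.

Changing one coordinate within $[-2,2]$ changes $s_1$, $s_2$ and $k$ by at most one. It changes $\beta$ by $O(1/n)$ and $S_\perp$ by $O(\delta/n)$ in spectral norm. So up to $D$ such changes send $\mathcal G_1$ into $\mathcal G_2$. Each alters $\log g$ by $O(1)$. By (B.2), each multiplies the quadratic form $H$ by $1+O(1/n)$, and hence each fixed $\chi_j(H)$ by a bounded factor. The eigenvalue bounds also give
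$$(j+1)\chi_{j+1}\le C\delta D\chi_j\quad(j\ge0),\qquad(j+1)\chi_{j+1}\ge c\delta D\chi_j\quad(0\le j\le D/2).\tag{C.1}$$

Let $\Lambda,\Lambda'\subset[-2,2]$ be disjoint intervals. Let $\mathcal E\subset\mathcal G_1$ be a set on which at least $N$ coordinates lie in $\Lambda$ and at most $N'$ lie in $\Lambda'$. Let $m\le\min(N,D)$. Suppose that applying the increasing affine bijection $\Lambda\to\Lambda'$ to any $m$ coordinates in $\Lambda$ multiplies $f$ by at least $\gamma^m$. Each point of $\mathcal E$ has at least $\binom Nm$ images, and each image has at most $\binom{N'+m}m$ preimages. Since $\int_{\mathcal G_2}f\le1$, a change of variables gives
$$\mathrm{pr}(\omega\in\mathcal E)\le\Big\{\frac{3(N'+m)|\Lambda|}{\gamma N|\Lambda'|}\Big\}^m.\tag{C.2}$$
Moves that preserve $k$ allow $\gamma=c$. Take $m=\lceil\delta^2D\rceil$, and let $L$ be a large constant. In each of the next four cases, (C.2) is at most $(C/L)^m$.

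* Fix $k$ with $D-k\ge L\delta D$. Take $\Lambda=(-1,0)$, $\Lambda'=(0,1)$, $N=c_1n$ and $N'=k$. By (B.4) and (C.1), we may take $\gamma=cL(k+m)/n$.
* Fix $k$ with $D-k\le\delta D/L$. Exchange these two intervals, and take $N=D/2$ and $N'=n$. Now we may take $\gamma=cLn/D$.
* For dyadic $\eta\in[\delta^4,1]$, take $\Lambda=(-\eta,0)$ or $(1,1+\eta)$, with $\Lambda'=(-2,-1)$, $N=L\eta n$ and $N'=n$.
* Divide $(0,1)$ into $\lceil3/\delta\rceil$ equal cells. For any two cells and any $N'\le D$, take $N=L(N'+m)$.

The first two cases prove (ii). The third proves (iii), because $\rho=\beta\widehat v$. By the fourth, the cell counts, each increased by $m$, agree up to a factor $L+1$. The counts sum to $k\asymp D$ and $m\ll\delta D$, so each is of order $\delta D$. This proves (iv). ∎

We also record a consequence of (C.2) with $m=N=1$ and $N'=n$, using moves that preserve $k$:
$$\mathrm{pr}\big[\omega\in\mathcal G_1,\ \min_i\mathrm{dist}(w_i,\{0,1\})<n^{-3}\big]\le Cn^{-2}.\tag{C.3}$$

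## D. The Design Seen from the Solution

In Sections D and E, the spaces $T$, $F$ and the subscript $\perp$ refer to $\widehat A$. Put
$$\Gamma(e)=n^{-1}\sum_i|\widehat v_i||e_i|,\qquad I_*=\{i:1/4<\widehat\alpha_i<3/4\}.$$

**Lemma 3.** *With probability at least $1-\exp(-c\delta^2D)$, the following hold.*

*(a) For all $\Delta$ and all $e\in[-1,1]^n$,*
$$n^{-1}|e^\top\mathcal Z\Delta|\le C_1\delta\|\Delta_\perp\|_*+C\|\Delta\|_F\{\delta\|e\|_n+\Gamma(e)^{1/2}\}.$$

*(b) $|(\mathcal Z\Delta)_I|\le CD^{1/2}\|\Delta\|_*$ for all $\Delta$, and $|(\mathcal Z\Delta)_{I_*}|_1\ge cD\|\Delta\|_F$ for all $\Delta\in F$.*

*(c) If $\widehat\alpha+e\in[0,1]^n$, then*
$$\delta^2\|e\|_n^2\le C\big\{\Gamma(e)/\delta+\|P_T\mathcal Z^\top e\|_F^2/(n\delta)^2\big\}.$$

*Proof.* Fix $\omega\in\mathcal G_1$ satisfying Theorem 1(ii)–(iv). By (B.5), it suffices to work under (B.3). We have $\|\Pi M\|_F\le C\delta$ and $\|M_\perp\|\le\delta$. Except with probability $\exp(-D)$, we also have $\|\Omega\|\le C\delta$ and $\|\Omega_\perp\|\le C_1\delta$.

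Let the $g_i$ be independent standard normal. For $\eta\ge\delta^4$ and $a\ge\delta^2$, Theorem 1(iii) implies
$$\sum_{i\notin I}E(|g_i|-|\widehat v_i|/\eta)_+^2\le C\eta n,\qquad\frac{|e|_1}n\le Ca^{1/2}\|e\|_n+\frac{\Gamma(e)}a,\qquad\|e\|_n^2\le Ca+\frac{\Gamma(e)}a.\tag{D.1}$$
The last inequality is for $e\in[-1,1]^n$. The last two follow by splitting the indices at $|\widehat v_i|=a$.

(a) For $a\in\{\delta^2,2\delta^2,4\delta^2,\ldots\}$, let
$$\mathcal K_1=\{\Delta:\|\Delta\|_F\le1,\ \|\Delta\|_*\le La^{1/2}/\delta\},\qquad\mathcal K_2=\{e:\|e\|_n\le1,\ \Gamma(e)\le a^{3/2}\}.$$
Then $\mathrm{wd}(\mathcal K_1)\le2L(an)^{1/2}$. Also
$$\langle g,e\rangle\le n\Gamma(e)/a+|e|\Big\{\sum_i(|g_i|-|\widehat v_i|/a)_+^2\Big\}^{1/2},$$
so $\mathrm{wd}(\mathcal K_2)\le Cna^{1/2}$. Take $L=C+1$. By Chevet's inequality and homogeneity, except with probability $\exp(-an/2)$,
$$n^{-1}\Big|\sum_ie_i\langle G_i,\Delta\rangle\Big|\le3(La^{1/2}\|\Delta\|_F+\delta\|\Delta\|_*)\,\mu,\qquad\mu=\max\{\|e\|_n,\Gamma(e)a^{-3/2}\}.$$

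Given $e\in[-1,1]^n$, choose the smallest such $a$ with $a\ge\Gamma(e)^{1/2}$. Then $\mu\le C_1$. By (D.1), both $a^{1/2}\mu$ and $|e|_1/n$ are at most $C\{\delta\|e\|_n+\Gamma(e)^{1/2}\}$. Since $\|\Delta\|_*\le\|\Delta_\perp\|_*+C\|\Delta\|_F$, the terms $G_i$ satisfy (a). The other terms of (B.3) contribute at most $C\|\Delta\|_F\{|e|_1/n+\Gamma(e)\}+C_1\delta\|\Delta_\perp\|_*$, and $\Gamma(e)\le C\Gamma(e)^{1/2}$.

(b) The upper bound follows from Chevet's inequality, because $k\le D$. For $i\in I$ and $\Delta\in F$,
$$\langle Z_i,\Delta\rangle=\beta\langle\Theta,\Delta\rangle+\langle G_i,\Delta\rangle+O(\delta)\|\Delta\|_F.$$
The sum of the first two terms has mean absolute value at least $c\|\Delta\|_F$. Since $|I_*|\ge cD$ and $\dim F\le\kappa^2$, Gaussian concentration and a net give the lower bound.

(c) Let $\varepsilon$ be a small constant and put $s=|e|/D^{1/2}$. If (c) fails with $C=1/\varepsilon$, then
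$$\Gamma(e)<\varepsilon\delta^5s^2,\qquad\|P_T\mathcal Z^\top e\|_F<\varepsilon^{1/2}\delta Ds.\tag{D.2}$$
The last inequality of (D.1), at scale $\delta^2$, gives $s\le C$.

Let $a$ be the largest element of $\{\delta,2\delta,4\delta,\ldots\}\cap(0,1/2]$ that does not exceed $\max(s,\delta)$. Then $s\le Ca$. Put $I_a=\{i:0<\widehat\alpha_i\le a\}$ if $a>\delta$, and $I_\delta=\emptyset$. The vector $u=e/s$ belongs to
$$\mathcal K_a=\{u:|u|^2=D,\ \Gamma(u)\le C\varepsilon\delta^4a^2,\ u_i\ge-1\text{ for }i\in I_a\}.$$

Set $\eta=\varepsilon^{1/2}a\delta^2\ge\delta^4$. Write $\langle g,u\rangle=D/2+\sum(g_iu_i-u_i^2/2)$ and maximize coordinatewise. On $\mathcal K_a$ this gives
$$2\langle g,u\rangle\le D+\sum_{i\in I}g_i^2-\sum_{i\in I_a}(-g_i-1)_+^2+\sum_{i\notin I}(|g_i|-|\widehat v_i|/\eta)_+^2+C\varepsilon^{1/2}aD,$$
where the last term bounds $2n\Gamma(u)/\eta$. The right side is nonnegative. Its mean is at most
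$$2D-(D-k)-c|I_a|+C\varepsilon^{1/2}aD\le2D(1-ca).$$
Here we used Theorem 1(ii) when $a=\delta$, and Theorem 1(iv) when $a>\delta$. Hence $\mathrm{wd}(\mathcal K_a\cup\{0\})\le D(1-ca)$.

Let $u'$ be the projection of $u$ onto $\widehat\alpha^\perp$. By (D.1), $|u|_1\le CD$, so $|u'|^2\ge D(1-C\delta^2)$. The unit vectors $u'/|u'|$ therefore form a set of width at most $D^{1/2}(1-ca)$.

Let $T'$ be the subspace of $T$ orthogonal to $\Theta$, $M$ and $UV^\top$. Its dimension is at least $D-3$, and (B.3) gives $P_{T'}\mathcal Z^\top u=\sum u_i'P_{T'}G_i$. By Gordon's inequality, $\|P_T\mathcal Z^\top u\|_F\ge caD$ throughout $\mathcal K_a$, except with probability $\exp(-ca^2D)$. This constant $c$ does not decrease as $\varepsilon$ decreases. For small $\varepsilon$, the bound contradicts (D.2). ∎

## E. Proof of Theorem 2

Work on the events of Theorem 1 and Lemmas 1 and 3. Put $\Delta_t=A_t-\widehat A$, $e_t=\alpha_t-\widehat\alpha$ and $z_t=(\Delta_t,e_t)$. The updates define
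$$S_{t+1}=(A_t-A_{t+1})/\tau+n^{-1}\mathcal Z^\top(2\alpha_{t+1}-\alpha_t),\qquad v_{t+1}=\mathbf 1-\mathcal ZA_t+\delta^2(\alpha_t-\alpha_{t+1}).$$
Here $S_{t+1}\in\lambda\partial\|A_{t+1}\|_*$, and $v_{t+1}$ lies in the normal cone of $[0,1]^n$ at $\alpha_{t+1}$. Define
$$\mathcal P(A,\alpha)=\lambda\|A\|_*-\langle\widehat S,A\rangle+\Gamma(\alpha-\widehat\alpha),\qquad\mathcal D(S,v)=\lambda\|\widehat A\|_*-\langle S,\widehat A\rangle+\frac1n\sum_i\{(v_i)_+-\widehat\alpha_iv_i\}.$$
Both functions are convex, and both are nonnegative when $\|S\|\le\lambda$. Moreover, $\mathcal P(A,\alpha)\ge\lambda\|A_\perp\|_*/2+\Gamma(\alpha-\widehat\alpha)$. Let $\mathcal P_t$ and $\mathcal D_t$ be their values at step $t$.

*Step 1: stability.* Put
$$\mathcal N(\Delta,e)=\|\Delta\|_F^2/\tau+\delta^2\|e\|_n^2,\qquad Q(\Delta,e)=\mathcal N(\Delta,e)-2n^{-1}e^\top\mathcal Z\Delta.$$
We have
$$\mathcal P_{t+1}+\mathcal D_{t+1}=\langle S_{t+1}-\widehat S,\Delta_{t+1}\rangle+n^{-1}(v_{t+1}-\widehat v)^\top e_{t+1}.$$
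The right side is the bilinear form of $Q$ evaluated at $z_t-z_{t+1}$ and $z_{t+1}$. Hence
$$Q(z_{t+1})=Q(z_t)-Q(z_t-z_{t+1})-2\mathcal P_{t+1}-2\mathcal D_{t+1}.$$

Take $c_0\ge16C_1$ and $\tau$ small. For any two points whose multipliers lie in $[0,1]^n$, Lemma 3(a) gives
$$|Q(z-z')-\mathcal N(z-z')|\le\tfrac12\{\mathcal N(z-z')+\mathcal P+\mathcal P'\}.$$
Thus $\mathcal V=Q+\mathcal P$ lies between $\frac12(\mathcal N+\mathcal P)$ and $\frac32(\mathcal N+\mathcal P)$, and
$$\mathcal V_{t+1}\le\mathcal V_t-\tfrac12(\mathcal P_t+\mathcal P_{t+1})-2\mathcal D_{t+1}.$$

In the first epoch $\mathcal V_0\le C$, and by induction we may assume this in each epoch. Use bars for the averages of $A_t,\alpha_t,\Delta_t,e_t$ over $0\le t<\ell$, and of $S_t,v_t$ over $1\le t\le\ell$. Then $\mathcal V_\ell\le\mathcal V_0$ and
$$\mathcal P(\bar A,\bar\alpha)+\mathcal D(\bar S,\bar v)\le2\mathcal V_0/\ell\le2\delta\mathcal V_0/L.\tag{E.1}$$

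*Step 2: the multipliers.* For each pair $a,b$ of singular vectors of $\widehat A$, the bound $\|\bar S\|\le\lambda$ gives
$$|\bar Sb-\lambda a|^2+|\bar S^\top a-\lambda b|^2\le4\lambda(\lambda-a^\top\bar Sb).$$
Summing yields $\|P_T(\bar S-\widehat S)\|_F^2\le C\delta\mathcal D(\bar S,\bar v)$. By telescoping,
$$n^{-1}\mathcal Z^\top\bar e=\bar S-\widehat S+\frac{A_\ell-A_0}{\tau\ell}-\frac2{n\ell}\mathcal Z^\top(\alpha_\ell-\alpha_0).$$
By Lemma 3(a), the projections of the last two terms onto $T$ have norm at most $C\mathcal V_0^{1/2}/\ell$. So $n^{-1}\|P_T\mathcal Z^\top\bar e\|_F\le C\delta(\mathcal V_0/L)^{1/2}$. Lemma 3(c) now gives $\delta^2\|\bar e\|_n^2\le C\mathcal V_0/L$.

*Step 3: the coefficient matrix.* We have $\bar v=\mathbf 1-\mathcal Z\bar A+\delta^2(\alpha_0-\alpha_\ell)/\ell$ and $\Phi_0(\widehat A)=n^{-1}\sum\widehat\alpha_i$. Therefore
$$\Phi_0(\bar A)-\Phi_0(\widehat A)\le\mathcal P(\bar A,\bar\alpha)+\mathcal D(\bar S,\bar v)+\delta^2/\ell.$$
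Lemma 1(b) yields $\|\bar\Delta\|_F^2\le C(\mathcal V_0/\ell+\delta^2)$. If $\mathcal V_0\ge L^{1/2}\delta^2$, this is at most $C\mathcal V_0/L^{1/2}$.

Suppose instead that $\mathcal V_0<L^{1/2}\delta^2$. For unit vectors $a,b$, the bound $\|\widehat S_\perp\|\le\lambda/2$ implies
$$\lambda-a^\top\widehat Sb\ge\tfrac\lambda4\big(|U^\top a-V^\top b|^2+|a-UU^\top a|^2+|b-VV^\top b|^2\big).$$
Hence $ab^\top$ is within nuclear distance $C(1-a^\top\widehat Sb/\lambda)^{1/2}$ of $UU^\top aa^\top UV^\top\in F$. Apply this to the singular value decomposition of $\bar A$, use the Cauchy–Schwarz inequality, and note that $\|\bar A\|_*\le C$. We obtain $\Delta'\in F$ with
$$\|\bar\Delta-\Delta'\|_*\le C\{\mathcal P(\bar A,\bar\alpha)/\lambda\}^{1/2}\le C(\mathcal V_0/L)^{1/2}.$$

On $I_*$ we have $\widehat v_i=0$, and $n^{-1}|\bar v_{I_*}|_1\le4\mathcal D(\bar S,\bar v)$. Consequently,
$$D^{-1}|(\mathcal Z\bar\Delta)_{I_*}|_1\le\frac{8\mathcal V_0}{L\delta}+\frac{\delta\|\alpha_0-\alpha_\ell\|_n}\ell\le C(\mathcal V_0/L)^{1/2}.$$
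Lemma 3(b) gives $\|\Delta'\|_F\le C(\mathcal V_0/L)^{1/2}$, and so $\|\bar\Delta\|_F^2\le C\mathcal V_0/L$.

In both cases the next epoch starts with $\mathcal V\le C\mathcal V_0/L^{1/2}$, where $C$ does not depend on $L$. Choose $L$ so that this is at most $\mathcal V_0/4$. ∎

## F. Proof of Theorem 3

Fix the random seed of the algorithm, split each pass into two queries, and append the output as a final query. Let $\ell\le1/\delta$ be the number of queries. Let $\mathcal A_t$ and $\mathcal B_t$ be the spans of the matrices and of the vectors among the first $t$ queries. Let $\mathcal F_t$ be generated by their answers.

The spaces $\mathcal A_{t+1}$ and $\mathcal B_{t+1}$ are $\mathcal F_t$-measurable. Successive conditioning on linear observations shows that, given $\mathcal F_t$,
$$\mathcal Z\overset d=E(\mathcal Z\mid\mathcal F_t)+P_{\mathcal B_t}^\perp GP_{\mathcal A_t}^\perp,\tag{F.1}$$
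with $G$ standard Gaussian. We track the distances
$$a_t=\min_{A\in\mathcal A_t}\|\widehat A-A\|_F\le C,\qquad b_t=\min_{\alpha\in\mathcal B_t}\|\widehat\alpha-\alpha\|_n\le1.$$

Let $\mathcal H$ be the event that $\omega\in\mathcal G_1$, that the conclusions of Theorem 1 and Lemmas 1 and 3 hold, that each $w_i$ is at least $n^{-3}$ from $\{0,1\}$, and that
$$J\le\exp(C\delta D)\,k!\,n^{D-k}.\tag{F.2}$$
Since $\chi_j(H)\le(C\delta D)^j/j!\le\exp(C\delta D)$, Lemma 2 and Markov's inequality give (F.2) with exponentially high probability. Together with (C.3), this shows $\mathrm{pr}(\mathcal H)\ge1-C/n$.

The next lemma says that, once the margin set is known, one query can barely reduce $a_tb_t$.

**Lemma 4.** *Let $t<\ell$ and $a,b,a',b'\in[\delta^{18},\delta^{-1}]$. Let $I'$ be an $\mathcal F_t$-measurable set of size $k$, where $0\le D-k\le C\delta D$. Then*
$$\mathrm{pr}(\mathcal H,\ I=I',\ a_t\ge a,\ b_t\ge b,\ a_{t+1}\le a',\ b_{t+1}\le b'\mid\mathcal F_t)\le\delta^{-C\delta D}\Big(\frac{a'b'}{ab}\Big)^k.$$

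*Proof.* Let $\mathcal M$ be the set of rank-$r$ matrices within $2C\delta$ of $A^*$, with $C$ as in Theorem 1(i). For $(A,\alpha_{I'})\in\mathcal M\times[0,1]^{I'}$, complete $\alpha$ by setting $\alpha_i=1\{\langle Z_i,A\rangle<1\}$ for $i\notin I'$. Define $\Psi$ by (B.6), with $I'$ in place of $I$.

Let $\mathcal R$ be the set of pairs for which $(A,\alpha)$ satisfies the four distance inequalities of the lemma, each relaxed by a factor $1\pm1/n$. Let $\eta=n^{-C'}$ with $C'$ large. Write $\varphi_\eta$ for the centered Gaussian density with covariance $\eta^2\mathrm{Id}$, and put
$$\Xi=\int_{\mathcal R}\varphi_\eta(\Psi_1)\varphi_\eta(\Psi_2)\,dA\,d\alpha_{I'}.$$

*On the event of the lemma, $\Xi\ge1/(4J)$.* Lemma 3(c), applied to small vectors supported on $I$, gives $\|B^\top e\|_F\ge c\delta D^{1/2}|e|$. By Lemma 3(b) and (B.2), $H\succeq c\delta$ on $\ker B$. By Lemma 1(a), $\|\mathcal Z\|\le Cn$. So the inverse of the derivative $\Psi'$ at the solution has norm at most $n^C$.

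Near the solution, write the manifold as a graph over $T$, and let $x\in T\times\mathbb R^I$ be the local coordinate. The volume element is at least one. The ellipsoid $|\Psi'x|\le\eta n^{1/2}$ has radius at most $n^C\eta$. For large $C'$ it lies in $\mathcal R$, and the coordinates of $\alpha$ outside $I$ are constant on it. There, $\Psi$ differs from $\Psi'x$ by at most $n^C\eta^2\le\eta/n$. The ellipsoid carries at least half of the Gaussian mass, because $D+k\le n/2$. A linear change of variables proves the claim.

*The conditional mean of $\Xi$.* Every factor $n^{C(t+1)}$ below is at most $\exp(C\delta D)$, because $t+1\le1/\delta$ and $\log n\le\delta^2D$.

Fix $A$, and condition also on $\mathcal ZA$. This determines $\Psi_2$, the coordinates of $\alpha$ outside $I'$, and membership in $\mathcal R$. By (F.1), $\Psi_1$ is now Gaussian, and at least $D-t-1$ eigenvalues of its covariance equal $\mathrm{dist}(\alpha,\mathcal B_t)^2$. On $\mathcal R$, the conditional mean of $\varphi_\eta(\Psi_1)$ is therefore at most
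$$n^{C(t+1)}(2\pi)^{-D/2}(n^{1/2}b)^{-D}.$$

Let $\nu_d$ be the volume of the unit ball of $\mathbb R^d$. Take a net of $\|\cdot\|_n$-mesh $b'/n$ in the unit ball of $\mathcal B_{t+1}$. It shows that the admissible $\alpha_{I'}$ have volume at most $n^{C(t+1)}\nu_k(n^{1/2}b')^k$, whatever the other coordinates are.

Next average over $\mathcal ZA$. At least $k-t$ eigenvalues of the covariance of $\Psi_2$ equal $\mathrm{dist}(A,\mathcal A_t)^2$. Hence the mean of $\varphi_\eta(\Psi_2)$ is at most $n^{C(t+1)}(2\pi)^{-k/2}a^{-k}$.

Finally, projection onto the tangent space at $A^*$ is injective on $\mathcal M$, with Jacobian at least $(1-C\delta)^D$. Using a net in $\mathcal A_{t+1}$, the admissible $A$ have volume at most $\exp(C\delta D)\nu_Da'^D$.

Multiply these four bounds and (F.2). By Markov's inequality, the probability in the lemma is at most
$$\exp(C\delta D)\cdot\frac{\nu_k^2\,k!}{(2\pi)^k}\cdot\frac{\nu_D}{\nu_k}\Big(\frac{n^{1/2}a'}b\Big)^{D-k}\cdot\Big(\frac{a'b'}{ab}\Big)^k.$$
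The second factor is at most one: this holds for $k=1,2$, and increasing $k$ by two multiplies it by $(k+1)/(k+2)$. Since $\nu_D/\nu_k\le(CD^{-1/2})^{D-k}$, the third factor is at most $\{Ca'/(\delta b)\}^{D-k}\le\delta^{-C\delta D}$. ∎

*Counting the possible margin sets.* In general there are $\binom nk\le(6/\delta^2)^k$ possibilities for $I$. We show that if $\min(a_t,b_t)\le\delta^5$, then $I$ belongs to an $\mathcal F_t$-measurable family of size $\delta^{-C\delta D}$. Take $\delta^5$-nets of the radius-$C$ ball of $\mathcal A_t$ and the unit $\|\cdot\|_n$-ball of $\mathcal B_t$. Each has at most $\delta^{-6t}$ points.

If $b_t\le\delta^5$, some net point satisfies $\|\alpha-\widehat\alpha\|_n\le2\delta^5$. At most $16\delta^8n$ coordinates then differ by $\delta/2$ or more. By Theorem 1(iv), the set $\{i:\delta/2<\alpha_i<1-\delta/2\}$ differs from $I$ in at most $C\delta D$ indices.

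For each net point $A\in\mathcal A_t$, let $A'$ be a best rank-$r$ approximation, and put $v'=\mathbf 1-E(\mathcal ZA'\mid\mathcal F_t)$. By (F.1), except with probability $\exp(-cn)$, all net points satisfy
$$\|\mathbf 1-\mathcal ZA'-v'\|_n\le2\|A'-A\|_F.$$
If $a_t\le\delta^5$, some net point is within $2\delta^5$ of $\widehat A$. For that point, Lemma 1(a) gives $\|v'-\widehat v\|_n\le C\delta^5$. At most $C\delta^4n$ coordinates then differ by more than $\delta^3$. By Theorem 1(iii), the set $\{i:|v_i'|\le\delta^3\}$ differs from $I$ in at most $C\delta^3n=C\delta D$ indices.

At most $\delta^{-C\delta D}$ sets lie within this Hamming distance of a given set. This proves the claim.

*Conclusion.* Sum Lemma 4 over these families, over $t$ and $k$, and over thresholds on a geometric grid of ratio $1+1/n$. There are polynomially many values of $t$, $k$ and the thresholds. With probability at least $1-C/n$, the following therefore holds for every $t<\ell$ with $a_t,b_t\ge\delta^{17}$:
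$$\max(a_{t+1},\delta^{17})\max(b_{t+1},\delta^{17})\ge\begin{cases}\delta^4a_tb_t&\text{always},\\ \delta^{C\delta}a_tb_t&\text{if }\min(a_t,b_t)\le\delta^5.\end{cases}\tag{F.3}$$

Choose the constant in Theorem 3 so that $C\delta\ell\le1$. We show by induction that $a_tb_t\ge\delta^{14+C\delta t}$. This holds at $t=0$, since $a_0b_0\ge c$. If it holds at $t$, then $a_t,b_t\ge\delta^{16}$, so (F.3) applies.

If both distances exceed $\delta^5$, the left side of (F.3) is at least $\delta^{14}$. Otherwise it is at least $\delta^{14+C\delta(t+1)}$. In either case it is at least $\delta^{15}$, so neither maximum equals $\delta^{17}$. This completes the induction.

Since $\widetilde A\in\mathcal A_\ell$ and $b_\ell\le1$, we conclude that $\|\widetilde A-\widehat A\|_F\ge a_\ell\ge\delta^{15}$. ∎

## G. Proof of Theorem 4

This is a restricted strong convexity argument in the manner of Agarwal et al. (2012). Let $\widehat R_h$ be the empirical risk, and let $\widehat A_h$ be the minimizer in Lemma 1(d). We first show that
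$$c\le\langle\Delta,\nabla^2\widehat R_h(A)\Delta\rangle=\frac1n\sum_iK_h(1-\langle Z_i,A\rangle)\langle Z_i,\Delta\rangle^2\le C\tag{G.1}$$
for all $A$ of rank at most $2r$ within $\delta^{2/3}$ of $A_h^*$, and all $\Delta$ of rank at most $3r$ with $\|\Delta\|_F=1$.

The mean satisfies such bounds by Section A. For a fixed pair $(A,\Delta)$, Bernstein's inequality bounds the probability of a small constant deviation by $2\exp(-cnh)$. By the condition on $h$, this permits a union bound over a $\delta^{10}$-net. Moving $\Delta$ off the net costs $O(\delta^{10}/h)$ by Lemma 1(a).

When $A$ is moved off the net, at most $D$ margins change by more than $\delta^5$, again by Lemma 1(a). The other terms contribute a change of $O(\delta^5/h^2)$, because $K$ is Lipschitz. By Chevet's inequality and a union bound over subsets, any $D$ terms contribute at most $C\delta^2\log(1/\delta)/h$. This proves (G.1).

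Let $\widetilde M$ be a best rank-$r$ approximation of $n^{-1}\mathcal Z^\top\mathbf 1$. It is within $C\delta$ of $M$, so $A_0=\gamma_h(\|\widetilde M\|_F)\widetilde M$ is within $C\delta$ of $\widehat A_h$. For a small constant $\tau$, iterate
$$A_{t+1}=\mathrm{SVT}_{\tau\lambda}\{A_t-\tau\nabla\widehat R_h(A_t)\}.$$

Suppose that $A_t$ has rank $r$ and is no farther from $\widehat A_h$ than $A_0$ is. Then $\nabla R_h(A_t)$ has norm $O(\delta)$, and by (A.1) its normal component at $A_t$ has norm $O(\delta^2)$. By a Schur complement, $A_t-\tau\nabla R_h(A_t)$ is within $C\tau\delta^2$ of a rank-$r$ matrix. Lemma 1(c) shows that the $(r+1)$th singular value before thresholding is at most $\tau(C_1\delta+C\delta^2)<\tau\lambda$. Thus $A_{t+1}$ has rank at most $r$.

Put $\Delta_t=A_t-\widehat A_h$, and let $\bar H$ be the average of $\nabla^2\widehat R_h$ on the segment from $\widehat A_h$ to $A_t$. Firm nonexpansiveness of thresholding gives
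$$\|\Delta_{t+1}\|_F^2\le\langle\Delta_{t+1},(\mathrm{Id}-\tau\bar H)\Delta_t\rangle.$$
The span of $\Delta_t$ and $\Delta_{t+1}$ consists of matrices of rank at most $3r$. By (G.1), the form $\mathrm{Id}-\tau\bar H$ has eigenvalues in $[0,1-c]$ on this span. Hence $\|\Delta_{t+1}\|_F\le(1-c)\|\Delta_t\|_F$. In particular, $A_{t+1}$ has rank exactly $r$, which completes the induction. ∎
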